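# Pre-training Bayesian Optimization over Continuous Parameter Spaces Has Optimal Error $T^{3/2}/\sqrt N$

Claude

*Autonomous unpublished manuscript*

## Abstract

The parameters of a Bayesian optimization (BO) algorithm can be chosen by running it for $T$ iterations on $N$ Gaussian process (GP) sample paths and minimizing the average cumulative regret. Katayama et al. (2026) proved an $O_p(T/\sqrt N)$ guarantee for finitely many configurations and left continuous parameter spaces open. We solve this problem and show that the answer depends on how the simulated noise is shared among configurations. We generate each observation by rounding the function value to a random lattice, which keeps the noise exactly Gaussian. For every algorithm family of pseudo-dimension $V$, the estimation error is then $O(T\sqrt{VT/N})$ uniformly over the parameters. No continuity of the algorithm is needed. A matching lower bound holds for every non-constant GP and every way of sharing the noise. With ordinary additive noise, we prove uniform $N^{-1/2}$ convergence for a broad class of algorithms, but the constant can be exponential in $T$. For Matérn kernels with $\nu<1$, we determine its worst-case exponential rate.

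## 1 Introduction

BO optimizes an expensive function by letting a GP model decide where to evaluate it. Its behavior depends on quantities such as exploration weights, improvement thresholds and trust-region sizes. Katayama et al. (2026) proposed *pre-trained BO*, which selects these quantities by minimizing a Monte Carlo (MC) estimate of the Bayes cumulative regret. They bound the estimation error at one configuration and deduce a selection guarantee for a finite candidate set. Many of the quantities being tuned are real numbers, however. For these one needs convergence that is uniform over a continuum, which they leave open.

The difficulty comes from feedback. A small change of the parameter moves a query, the query changes an observation, and the observation changes every later query. The simulated regret thus involves $T$ nested evaluations of a possibly rough sample path, alternating with discontinuous maximizations. In general it is neither Lipschitz nor piecewise algebraic in the parameter.

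Our approach uses a freedom that the estimator leaves open. The noise within one run must be Gaussian, but its joint law across configurations can be chosen. We use a known randomized quantizer whose error is exactly Gaussian. All configurations then receive their observations from one finite tree, and nearby queries usually receive identical observations. This stops small perturbations from growing.

The contributions are the following.

- We prove a uniform error bound $O(T\sqrt{VT/N})$, with no logarithmic factor in $N$, $T$ or $V$, under the kernel assumption of Katayama et al. (Proposition 3.1). The same bound holds for the excess regret of the selected configuration.
- We show that this order is optimal in all three quantities (Proposition 3.2). In particular, the order $T/\sqrt N$ does not extend to continuous parameters uniformly in $T$.
- For additive noise, we prove uniform $N^{-1/2}$ convergence (Proposition 4.1). We also give a one-parameter family whose error constant is $\nu^{-T/2+o(T)}$ with additive noise and $O(T^{3/2})$ with lattice noise (Proposition 4.2).
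- We give a bound that improves when the best configuration has small regret, which also sharpens the finite case (Corollary 4.1).

## 2 Bayesian Optimization (BO)

### 2.1 Preliminary

Let $\mathcal X\subset[0,1]^d$ be compact, and let $\|\cdot\|$ be the maximum norm. A query $x_t$ returns $y_t=f(x_t)+\varepsilon_t$, with independent $\varepsilon_t\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. The function $f$ has a GP prior. All probabilities are conditional on a fixed initial dataset $\mathcal D_0$.

Katayama et al. assume that the prior has a continuous mean and kernel, and that for some $L,\alpha>0$ and all sufficiently close $x,x'$,
$$
\mathbb E_{\rm prior}\big[(f(x)-f(x'))^2\big]^{1/2}\le L\|x-x'\|^{\alpha}.\tag{1}
$$
We make the same assumption. For $\beta\in(0,1]$, define
$$
H=\sup_{x\ne x'}\frac{|f(x)-f(x')|}{\|x-x'\|^\beta},\qquad \bar H=(\mathbb EH^4)^{1/4},\qquad \kappa=\log(2+\bar H/\sigma).
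$$
We fix any $\beta$ with $\bar H<\infty$, and exclude the trivial case $\bar H=0$. By Lemma A.1, every $\beta<\min\{\alpha,1\}$ is admissible. If the mean is Lipschitz and the kernel is Gaussian, or Matérn with $\nu>1$, one may take $\beta=1$.

### 2.2 Parameterized BO Algorithms

An algorithm has a parameter $\theta$ in a Borel set $\Theta\subset\mathbb R^p$ and a random seed $\xi$ independent of $f$. Its recommendation $\hat x_t$ and its next query are given by Borel maps
$$
(\hat x_t,x_{t+1})=\phi_t(\theta,\xi,y_{1:t})\in\mathcal X^2,\qquad t=0,\dots,T,
$$
where $\hat x_0$ and $x_{T+1}$ are dummy constants. Earlier queries are not arguments, because they can be recomputed. The maps $\phi_t$ do not involve $f$.

A *test* is a tuple $(t,\xi,y_{1:t},j,u)$. A parameter $\theta$ *passes* it if the $j$-th coordinate of $\phi_t(\theta,\xi,y_{1:t})$ is at least $u$. A list of tests splits $\Theta$ into classes of parameters with identical outcomes.

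**Assumption 1.** There are an integer $V\ge1$ and a number $B\ge e$ such that any $n\ge V$ tests split $\Theta$ into at most $(Bn/V)^V$ classes.

The *pseudo-dimension* of the family is the largest $n$ for which some $n$ tests produce $2^n$ classes. If it is at most $V$, Sauer's lemma gives Assumption 1 with $B=e$. The following families satisfy the assumption.

**Definable algorithms.** The real field with $\exp$ and the normal distribution function is o-minimal (Wilkie, 1999). Maps definable in an o-minimal structure have finite pseudo-dimension (Laskowski, 1992). Definability is preserved by arithmetic, branching, and exact maximization over compact semialgebraic sets with lexicographic tie-breaking. For Gaussian and half-integer Matérn kernels, a definable mean and a box domain, this covers GP-UCB, expected improvement with a tunable threshold, and TuRBO with finitely many candidates per iteration. It also covers refitting the kernel by marginal likelihood over a compact box. Here $V$ may depend on $T$.

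**Numerical implementations.** Suppose one program computes any requested coordinate of $\phi_t(\theta,\xi,y_{1:t})$ with at most $\tau$ arithmetic operations and comparisons. Then the pseudo-dimension is $O(p\tau)$ (Goldberg and Jerrum, 1995).

**GP-UCB schedules.** Fix any kernel. Let the exploration weight at time $t$ be affine in $\theta$, let $\hat x_t=x_t$, and maximize over $G\ge2$ candidates drawn from the seed. Enumerating the earlier choices shows that each test is decided by the signs of at most $G^{T+3}$ affine functions of $\theta$. Counting the faces of a hyperplane arrangement gives $V=p$ and $\log B=O(T\log G)$.

## 3 Proposed Method: Pre-trained BO with Lattice Noise

### 3.1 Evaluation of a BO Algorithm

We use the criterion of Katayama et al.:
$$
R_T(\theta)=\sum_{t=1}^T\big(\max f-f(\hat x_t)\big),\qquad \mathrm{BR}_T(\theta)=\mathbb ER_T(\theta),\qquad \mathrm{BR}_T^\star=\inf_{\theta\in\Theta}\mathrm{BR}_T(\theta).
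$$
Note that $0\le R_T(\theta)\le TH$.

### 3.2 Monte Carlo Approximation

A *scenario* consists of $f$, $\xi$ and the random numbers of the simulator, all taking values in standard Borel spaces. A *noise coupling* is a Borel rule that produces $\varepsilon_{1:T}$ from $\theta$ and the scenario. For each fixed $\theta$, these variables must be i.i.d. $\mathcal N(0,\sigma^2)$ and independent of $(f,\xi)$. Given $N$ independent scenarios, put
$$
\widehat{\mathrm{BR}}_T(\theta)=\frac1N\sum_{i=1}^NR_T^{(i)}(\theta),\qquad 
\mathcal E_N=\sup_{\theta\in\Theta}\big|\widehat{\mathrm{BR}}_T(\theta)-\mathrm{BR}_T(\theta)\big|.
$$
Such suprema are universally measurable. At any single $\theta$, every coupling gives the estimator of Katayama et al.

The usual choice is the *additive coupling* $y_t=f(x_t)+\sigma Z_t$, with standard normal $Z_t$ shared by all $\theta$. We propose the *lattice coupling*:

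1. For each scenario and each $t$, independently draw $U_t\sim\mathrm{Unif}[0,1]$ and $W_t\sim2\sigma\chi_3$, where $\chi_3$ is the length of a standard normal vector in $\mathbb R^3$.
2. Answer the query $x_t$ with $y_t=Q_t(f(x_t))$, where $Q_t$ rounds to the nearest point of $W_t(\mathbb Z+U_t)$.

The map $Q_t$ is a layered quantizer (Wilson, 2000; Hegazy and Li, 2022). Given $f$, $\xi$, the past and $W_t$, its error is uniform on $[-W_t/2,W_t/2]$. A coordinate of a uniform point on the unit sphere in $\mathbb R^3$ is uniform on $[-1,1]$. Hence, after averaging over $W_t$, the error is exactly $\mathcal N(0,\sigma^2)$. The rule is therefore a noise coupling. It costs $O(1)$ operations per query and leaves the BO algorithm unchanged.

### 3.3 Theoretical Properties

Our main result is the following uniform bound.

**Proposition 3.1.** *Under Assumption 1, the lattice coupling satisfies, for all $N,T\ge1$,*
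$$
\mathbb E\,\mathcal E_N\le C\bar H\,T\sqrt{\frac DN},\qquad D=V\Big(\log(Bd)+\frac{T\kappa}{\beta}\Big),
$$
*where $C$ is universal. If $\Theta$ is finite, the bound also holds for every coupling with $D=\log(e|\Theta|)$.*

Appendix A contains the proof. The roughness of $f$ enters $D$ through the factor $1/\beta$, and the noise level enters through a logarithm.

Let $\hat\theta_N$ be a measurable choice that minimizes $\widehat{\mathrm{BR}}_T$ up to a tolerance $\eta\ge0$. Its excess regret is at most $2\mathcal E_N+\eta$, which gives the selection guarantee.

**Corollary 3.1.** *In either case of Proposition 3.1,*
$$
\mathbb E\,\mathrm{BR}_T(\hat\theta_N)-\mathrm{BR}_T^\star\le 2C\bar HT\sqrt{D/N}+\eta .
$$
*For a fixed GP and noise level, and a family of pseudo-dimension at most $V$, the lattice coupling thus has expected excess regret $O(T\sqrt{VT/N})+\eta$.*

This exceeds the bound for a fixed finite set by a factor $\sqrt{VT}$. The next result shows that the factor is necessary.

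**Proposition 3.2.** *Fix $\sigma>0$ and a GP whose paths are not almost surely constant. There are $c,n_0>0$ such that, for all $V\ge2$ and $T,N\ge n_0$, some family of pseudo-dimension at most $V$ has the following property. Under every noise coupling, with probability at least $1/2$, every minimizer $\hat\theta_N$ of $\widehat{\mathrm{BR}}_T$ satisfies*
$$
\mathrm{BR}_T(\hat\theta_N)-\mathrm{BR}_T^\star\ge c\,T\min\Big\{1,\sqrt{VT/N}\Big\}.
$$

Appendix B contains the proof. Excess regret never exceeds $T\bar H$. The worst-case expected excess regret over families of pseudo-dimension at most $V$ is therefore
$$
\Theta\big(T\min\{1,\sqrt{VT/N}\}\big)
$$
under the lattice coupling, and no coupling has a better order.

## 4 Extensions

### 4.1 Additive Noise

Under the additive coupling, the observations vary continuously with the queries. We therefore also restrict how the algorithm depends on them.

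A *cube test* replaces $y_{1:t}$ in a test by a closed axis-parallel cube, possibly a point. It asks either whether $\theta$ passes at some point of the cube or whether it passes at all points.

**Assumption 2.** (i) The bound of Assumption 1 holds for cube tests. (ii) For all $\theta,t,\xi,j,u$, the set of $y_{1:t}$ at which the test is passed meets each axis-parallel affine subspace in at most $B$ connected components. The same holds for its complement.

Every definable algorithm of Section 2.2 satisfies Assumption 2 for some finite $V$ and $B$. Indeed, cube tests are definable, and the number of components is uniformly bounded in a definable family (van den Dries, 1998).

**Proposition 4.1.** *Under Assumption 2, the additive coupling satisfies $\mathbb E\,\mathcal E_N\le C\bar HT\sqrt{D'/N}$, where $C$ is universal and*
$$
D'=VTS\,\big(\log(Bd)+T\kappa+T\log T\big),\qquad S=\sum_{t=1}^{T+1}\beta^{-t}.
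$$

Appendix C contains the proof. Uniform $N^{-1/2}$ convergence thus holds for ordinary common random numbers as well. For Lipschitz paths, $S=T+1$ and the bound is polynomial in $T$, $V$ and $\log B$. For rough paths it is exponential in $T$, and this cannot be avoided.

**Proposition 4.2.** *Let $f$ be a centered Matérn process on $[0,1]$ with $0<\nu<1$, and let $\mathcal D_0$ be empty. There are $c,C,n_0>0$, depending only on the kernel and $\sigma$, such that the following holds. For all $1\le m<T$, there is a semialgebraic family with $\Theta=[0,1]$ that satisfies Assumption 2 with $V=1$ and $B\le CT^2$, and for which the additive coupling has*
$$
\mathbb E\,\mathcal E_N\ge c\,(T-m)\min\Big\{1,\sqrt{\nu^{-m}/N}\Big\}\qquad\text{for all }N\ge n_0 .
$$

Appendix D contains the proof. Taking $m=\lfloor T/2\rfloor$ shows that the error can remain of order $T$ until $N$ is exponential in $T$.

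This kernel satisfies (1) with $\alpha=\nu$. Take $m=T-1$ and apply Proposition 4.1 with $\beta$ arbitrarily close to $\nu$. Together with Proposition 3.1, this gives, for the same family,
$$
\sup_{N\ge1}\sqrt N\,\mathbb E\,\mathcal E_N=
\begin{cases}\nu^{-T/2+o(T)}&\text{under the additive coupling,}\\ O(T^{3/2})&\text{under the lattice coupling.}\end{cases}
$$

### 4.2 Regret-Dependent Guarantee

The leading factor $T$ can be reduced when at least one configuration performs well.

**Corollary 4.1.** *Under Assumption 1 and the lattice coupling, put $\Lambda=\bar HTD\log^{3/2}(2+N)/N$. Then*
$$
\mathbb E\,\mathrm{BR}_T(\hat\theta_N)-\mathrm{BR}_T^\star\le C\Big(\sqrt{\mathrm{BR}_T^\star\,\Lambda}+\Lambda\Big)+2\eta .
$$
*For finite $\Theta$, this holds under every coupling with $\Lambda=\bar HT\log(e|\Theta|)\sqrt{\log(2+N)}/N$.*

Appendix E contains the proof. For example, suppose a fixed number of candidates includes one with Bayes regret $O(\sqrt T)$. The excess regret is then $O(T^{3/4}/\sqrt N+T/N)$ up to logarithms, however poor the other candidates are.

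## 5 Related Work

**Data-driven algorithm configuration.** The criterion, the estimator and the open problem come from Katayama et al. (2026). The statistical study of algorithm configuration goes back to Gupta and Roughgarden (2017). Sharma and Suggala (2025) treat bandit algorithms, including GP-UCB, when the simulated loss is piecewise constant in the parameter. Le et al. (2026) and Nguyen and Nguyen (2026) bound the pseudo-dimension of multi-parameter losses with semialgebraic structure. These are conditions on the loss, which here contains a GP path evaluated at continuously moving points. Our complexity assumptions concern the algorithm alone.

**Simulation-based policy search.** Counting policies on a tree of histories is the idea of Kearns et al. (2000), who consider finite action sets. Ng and Jordan (2000) show that, with infinitely many actions, a simple policy class can fail to have uniform convergence, and that the choice of simulator matters. Their main positive result for this case requires Lipschitz closed-loop dynamics of finite pseudo-dimension. Bartlett and Tewari (2006) instead bound the arithmetic cost of the policy, dynamics and rewards, and show that pseudo-dimension alone is insufficient for general dynamics. Proposition 3.1 shows that, with Gaussian observations, there is a simulator for which the pseudo-dimension of the history-to-query maps suffices. Proposition 4.1 uses noise to keep trajectories away from discontinuities, an idea found in Ng and Jordan (2000) and Block et al. (2023).

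**Couplings and proof techniques.** Wilson (2000) introduced layered couplings for perfect sampling, and Hegazy and Li (2022) studied them as quantizers. Our contribution is their use for uniform convergence. The proofs also adapt the random extraction argument of Dudley (1978), the noisy search of Feige et al. (1994), Vitushkin's cube counting (see Yomdin and Comte, 2004), and offset symmetrization (Liang et al., 2015).

## 6 Conclusion

Pre-trained BO converges at the rate $N^{-1/2}$ over continuous parameter spaces. Lattice noise attains the optimal worst-case error $T\sqrt{VT/N}$, whereas additive noise can need exponentially many sample paths. The lower bounds use specially constructed algorithms, so a particular family such as GP-UCB may have a better dependence on $T$. We have also not bounded the cost of the outer optimization, whose error enters through $\eta$.

# Supplementary Appendix

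Auxiliary symbols are local to each appendix. Constants $c,C$ may change between lines. They are universal in Appendices A, C and E, and may depend on the GP and $\sigma$ in Appendices B and D.

## A Proof of Proposition 3.1

We use the following form of Dudley's bound.

**Theorem A.1** (van der Vaart and Wellner, 1996, Corollary 2.2.8). *Let $(X_a)$ be a separable process that is sub-Gaussian for a pseudometric $\varrho$, with packing numbers $P(\epsilon)$. Then*
$$
\mathbb E\sup_{\varrho(a,a')\le r}|X_a-X_{a'}|\le C\int_0^r\sqrt{\log P(\epsilon)}\,d\epsilon .
$$

We also use an elementary maximal inequality. Suppose each of $S_1,\dots,S_M$ is a sum of independent Bernoulli variables and has mean at most $\mu$. Then $\mathbb Ee^{\lambda S_k}\le\exp(e^\lambda\mu)$ for $\lambda>0$, so Jensen's inequality gives
$$
\mathbb E\max_kS_k\le(\log M+e^\lambda\mu)/\lambda.\tag{2}
$$

**Lemma A.1.** *Under (1), $\bar H<\infty$ for every $\beta<\min\{\alpha,1\}$. Whenever $\bar H<\infty$, independent copies of $H$ satisfy $(\mathbb E\max_{i\le N}H_i^2)^{1/2}\le C\bar H\sqrt{\log(2+N)}$.*

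*Proof.* By compactness, (1) holds for all pairs after enlarging $L$. It implies that the prior mean is $\alpha$-Hölder. The packing numbers of the centered prior process $g$ are polynomial in $1/\epsilon$, so Theorem A.1 gives
$$
\mathbb E_{\rm prior}\sup_{\|x-x'\|\le r}|g(x)-g(x')|=O\big(r^\alpha\sqrt{\log(e/r)}\big).
$$
Summing over dyadic $r$ with weights $r^{-\beta}$ shows that $H<\infty$ almost surely under the prior. The posterior is absolutely continuous with respect to the prior, so the same holds given $\mathcal D_0$.

Thus $H$ is the supremum of an almost surely bounded Gaussian process. By Gaussian concentration, it has finite mean and $\mathbb P(H>\mathbb EH+u)\le e^{-u^2/(2v^2)}$, where $v^2$ is the supremum of the variances of this process. Hence all moments of $H$ are finite. Since $v\le\bar H$, a union bound and integration give the second claim. ∎

For $n$ scenarios, put $r_i(\theta)=R_T^{(i)}(\theta)/(TH_i)\in[0,1]$, with $0/0=0$. An *$(M,J,q)$-partition* of $\Theta$ has at most $M$ classes, and on each class all but at most $J$ of the functions $r_1,\dots,r_n$ have oscillation at most $1/q$. The partition may depend on the scenarios, and the exceptional indices may depend on the class.

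**Lemma A.2.** *Let $D\ge1$. Suppose that for all $n\ge1$ and $q\ge2+n/D$ there is an $(M,J,q)$-partition with $\log M\le CD\log q$ and $\mathbb EJ\le CD\log q$. Then $\mathbb E\,\mathcal E_N\le C'\bar HT\sqrt{D/N}$, where $C'$ depends only on $C$.*

*Proof.* Let $\varrho_n(\theta,\theta')=n^{-1}\sum_i|r_i(\theta)-r_i(\theta')|$. For $\epsilon\in(0,1]$, let $P_n(\epsilon)$ be the largest number of parameters at pairwise distance greater than $\epsilon$.

Take $q=(2+n/D)/\epsilon$. Subdivide each class according to the values of its exceptional $r_i$, in intervals of length at most $\epsilon$. Each piece has diameter at most $\epsilon$, so $P_n(\epsilon)\le M\lceil1/\epsilon\rceil^J$. Therefore
$$
\mathbb E\log P_n(\epsilon)\le CD\log^2\frac{2+n/D}{\epsilon}.\tag{3}
$$
The partitions are used only to bound the measurable variable $P_n(\epsilon)$, so representatives chosen after conditioning need not be measurable.

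We next remove the dependence on the sample size. Put $X=\log P_N(\epsilon)$ and $s=Dv$ with $v\ge1$. On the event $X>s$, choose $\lceil e^s\rceil$ parameters at pairwise distance greater than $\epsilon$. They form at most $e^{2s}$ pairs. Draw $n=\min\{N,\lceil8s/\epsilon^2\rceil\}$ of the scenarios uniformly without replacement.

If $n<N$, Hoeffding's (1963) inequality for sampling without replacement shows that a given pair has distance at most $\epsilon/2$ on the subsample with probability at most $e^{-n\epsilon^2/2}\le e^{-4s}$. If $n=N$, this probability is zero. All pairs thus remain $\epsilon/2$-separated with probability at least $1/2$. Unconditionally the subsample is i.i.d., so (3) and Markov's inequality give
$$
\mathbb P(X>Dv)\le2\,\mathbb P\big(\log P_n(\epsilon/2)\ge Dv\big)\le\frac Cv\log^2\frac{22v}{\epsilon^3}.
$$
Integrating against $v^{-1/3}\,dv$ yields
$$
\mathbb E\big(\log P_N(\epsilon)\big)^{2/3}\le CD^{2/3}\log^2(e/\epsilon).\tag{4}
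$$

Finally, symmetrization with independent uniform signs $s_i$ gives
$$
\mathbb E\,\mathcal E_N\le\frac{2T}{\sqrt N}\,\mathbb E\sup_\theta\Big|\frac1{\sqrt N}\sum_is_iH_ir_i(\theta)\Big|.
$$
Put $\tilde H=(N^{-1}\sum_iH_i^4)^{1/4}$. Given the scenarios, the canonical metric of this process is at most $\tilde H\varrho_N^{1/4}$, by Cauchy–Schwarz. Its value at one parameter has $L_2$ norm at most $\tilde H$. Theorem A.1 and Hölder's inequality with exponents $4$ and $4/3$ give
$$
\mathbb E\,\mathcal E_N\le\frac{C\bar HT}{\sqrt N}\Big(1+\int_0^1\big\{\mathbb E(\log P_N(u^4))^{2/3}\big\}^{3/4}du\Big).
$$
By (4), the integral is at most $C\sqrt D$. ∎

*Proof of Proposition 3.1.* For finite $\Theta$, apply Lemma A.2 with singleton classes and $J=0$. For the lattice coupling, fix $n$ and $q\ge2+n/D$, and set
$$
K=(2+q\bar H/\sigma)^T,\qquad 1/\rho=\big\lceil(4qe^TK)^{1/\beta}\big\rceil .
$$

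**The tree.** Call a scenario *good* if $\prod_{t\le T}(2+H/W_t)\le K$, and *bad* otherwise. This event does not involve the shifts $U_t$. We have $\mathbb E[H/W_t]\le\bar H/\sigma$. By the arithmetic–geometric mean inequality and Markov's inequality, a scenario is bad with probability at most $1/q$.

Whatever $\theta$ is, the observation $y_t$ lies in $\mathcal Y_t=Q_t([\min f,\max f])$. This set has at most $2+H/W_t$ elements. In a good scenario, the set of histories $\mathcal Y_{1:t}=\mathcal Y_1\times\dots\times\mathcal Y_t$ therefore has at most $K$ elements.

**The partition.** For each good scenario, take all tests with its seed, with $0\le t\le T$, $y_{1:t}\in\mathcal Y_{1:t}$, $j\le2d$ and $u\in\{\rho,2\rho,\dots,1\}$. Two parameters in the same class have outputs within $\rho$ of each other on all these histories.

There are at most $2dn(T+1)K/\rho$ tests, and $n\le qD$. By Assumption 1, the number of classes is at most the deterministic number $M$ given by
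$$
\log M=V\log\frac{2Bd\,qD(T+1)K}{V\rho}\le CD\log q .\tag{5}
$$
The inequality uses $\log(D/V)\le D/V$, $\log K\le T(\kappa+\log q)$ and $\min\{\kappa,\log q\}\ge\log2$.

**The exceptional scenarios.** Write $x_t(\theta,h)$ for the query made after the history $h$. Call a good scenario *fragile for $(\theta,t)$* if, for some $h\in\mathcal Y_{1:t-1}$, the value $f(x_t(\theta,h))$ is within $H\rho^\beta$ of a discontinuity of $Q_t$. Let $J_t$ be the maximum over $\theta$ of the number of such scenarios.

Condition on everything except the $n$ shifts $U_t$. The tests of $\phi_{t-1}$ are now fixed and split $\Theta$ into at most $M$ classes. Choose a representative of each. If a scenario is fragile for $(\theta,t)$, the same condition holds for the representative of $\theta$ with the distance $2H\rho^\beta$. For a fixed representative, these events are independent across scenarios, and each has probability at most
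$$
|\mathcal Y_{1:t-1}|\,\frac{4H\rho^\beta}{W_t}\le4K\rho^\beta\le\frac{e^{-T}}q .
$$
Inequality (2), with $\lambda=T$ and $\mu=De^{-T}$, bounds the conditional mean of $J_t$ by $(\log M+D)/T$. Let $J_0$ be the number of bad scenarios, and put $J=J_0+\sum_{t=1}^TJ_t$. Then
$$
\mathbb E[J\mid\text{all paths and all }W_t]\le J_0+\log M+D,\qquad \mathbb EJ_0\le n/q\le D.\tag{6}
$$

**The oscillation.** Fix a class of the full partition and a member $\theta$. All but at most $J$ scenarios are good and not fragile for any $(\theta,t)$. In such a scenario, every $\theta'$ in the class receives the same observations as $\theta$. Indeed, if their histories agree before time $t$, their queries are within $\rho$. The function values are then within $H\rho^\beta$, so they round to the same lattice point.

Any two members of the class thus make recommendations within $\rho$ of each other. Hence $r_i$ has oscillation at most $\rho^\beta\le1/q$. By (5) and (6), Lemma A.2 applies. ∎

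## B Proof of Proposition 3.2

The family we construct uses the observations to store binary digits of its own parameter. Each output involves only one comparison with $\theta$, yet the regret depends on order $VT$ digits.

**Sending a sign through the observations.** Choose $a,b\in\mathcal X$ such that $\Gamma=f(a)-f(b)$ is not almost surely zero. Since $\Gamma$ is Gaussian, $\mathbb P(\Gamma=0)=0$. Put $g=\mathbb E|\Gamma|>0$.

To send $z=+1$, query $a$ for $\ell$ rounds and then $b$ for $\ell$ rounds. To send $z=-1$, reverse the order. The *received sign* is the sign of the sum of the first $\ell$ observations minus the sum of the last $\ell$. Given $f$ and the past, it differs from $z\operatorname{sgn}\Gamma$ with probability
$$
\delta=\Phi\big(-|\Gamma|\sqrt{\ell/2}\,/\sigma\big),
$$
where $\Phi$ is the standard normal distribution function. By dominated convergence, we can fix $\ell$ so that $\mathbb E[|\Gamma|(1-50\delta)]\ge g/2$.

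Sending $+1$ and then $z$, and multiplying the received signs, recovers $z$ with error probability at most $2\delta$. This takes $4\ell$ rounds.

**The family.** Let $p=V-1$ and $m=\lfloor T/(52\ell)\rfloor$. For $\theta\in[0,1)^p$, encode the $k$-th binary digit of $\theta_j$ as $z_{jk}\in\{\pm1\}$. The seed contains independent uniform variables $j\in[p]$, $k\in[m]$ and $s\in\{\pm1\}$. The algorithm recommends its queries and proceeds as follows.

1. It walks for $2m$ steps on the infinite tree of half-open dyadic intervals, starting at $[0,1)$. At each step, it sends and recovers the comparisons of $\theta_j$ with the two endpoints and the midpoint of the current interval. If the recovered answers place $\theta_j$ outside the interval, it moves to the parent, or stays if it is at the root. Otherwise it moves to the indicated child.
2. It lets $\hat z$ be the $k$-th digit of the final interval, or $+1$ if the depth is less than $k$. It sends $+1$ once more and calls the received sign $\hat s$.
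3. For the remaining $T'$ rounds, it queries $a$ if $s\hat z\hat s=1$, and $b$ otherwise.

The first two stages take $24m\ell+2\ell\le T/2$ rounds, so $T'\ge T/2$.

Put $w=(1+3N/(pm))^{-1/2}$. Add one reference configuration $\theta_\circ$. It behaves like $\theta=0$, but replaces $s\hat z$ by an independent seed sign $s'$ with mean $w/16$.

The position of the walk is a function of the observations alone. For a fixed seed and history, each output coordinate therefore depends on $\theta\in[0,1)^p$ through at most one comparison $\theta_j\ge u$. Two such tests with the same $j$ cannot be shattered, so at most $p$ tests can be shattered. Adding $\theta_\circ$ raises the pseudo-dimension by at most one, to at most $V$.

**Its regret.** The first two stages query $a$ and $b$ equally often. Hence
$$
R_T(\theta)=T\Big(\max f-\frac{f(a)+f(b)}2\Big)-\frac{T'}2G_\theta,\qquad G_\theta=s\hat z\hat s\,\Gamma,\quad G_{\theta_\circ}=s'\hat s\,\Gamma .
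$$
In particular, $\widehat{\mathrm{BR}}_T$ takes finitely many values and has a minimizer. We have $\mathbb EG_\theta=0$ for $\theta\ne\theta_\circ$, and $gw/32\le\mathbb EG_{\theta_\circ}\le gw/16$. Every $\theta\ne\theta_\circ$ thus has excess regret at least $Tgw/128$.

**The walk succeeds.** For a node, consider its deepest ancestor containing $\theta_j$, possibly the node itself. Let $\Psi$ be the depth of this ancestor minus its distance to the node. A step with three correct answers increases $\Psi$ by one. Any other step decreases it by at most one.

If at most $m/2$ steps contain an error, the final $\Psi$ is at least $m$, and then $\hat z=z_{jk}$. Given $f$ and the seed, the expected number of such steps is at most $12m\delta$. By Markov's inequality, $\hat z\ne z_{jk}$ with probability at most $24\delta$. Including the possible error in $\hat s$, we obtain
$$
\mathbb E[z_{jk}\hat z\hat s\,\Gamma\mid\xi]\ge\mathbb E[|\Gamma|(1-50\delta)]\ge g/2.\tag{7}
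$$
For fixed $\theta$, the left side depends on the seed only through $(j,k)$.

**The reference is not selected.** Let $S_{jk}$ be the sum of the signs $s$ over the scenarios whose seeds contain $(j,k)$. Put $\Sigma=N^{-1}\sum_{j,k}|S_{jk}|$ and $\lambda=N/(pm)$. Then $\mathbb ES_{jk}^2=\lambda$ and $\mathbb ES_{jk}^4\le\lambda+3\lambda^2$. Hölder's inequality gives
$$
\mathbb E|S_{jk}|\ge\frac{\lambda^{3/2}}{(\lambda+3\lambda^2)^{1/2}}=\lambda w,
$$
so $\mathbb E\Sigma\ge w$. Changing one seed changes $\Sigma$ by at most $2/N$. By the Efron–Stein inequality, $\operatorname{Var}\Sigma\le2/N$.

Let $\tilde\theta$ have digits $z_{jk}=\operatorname{sgn}S_{jk}$ for $k\le m$, with $\operatorname{sgn}0=1$, and terminating binary expansions after that. It is a function of the seeds, which take finitely many values. Given the seeds, the $N$ runs at $\tilde\theta$ are therefore independent and have Gaussian noise, under any coupling.

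Write $\bar G_\theta$ for the sample mean of $G_\theta$. By (7), the conditional mean of $\bar G_{\tilde\theta}$ is at least $g\Sigma/2$. Its conditional variance is at most $\mathbb E\Gamma^2/N$. Three applications of Chebyshev's inequality show that, with probability at least $1-C/(Nw^2)$,
$$
\Sigma\ge w/2,\qquad \bar G_{\tilde\theta}\ge g\Sigma/2-gw/16\ge3gw/16,\qquad \bar G_{\theta_\circ}\le2gw/16 .
$$
On this event $\theta_\circ$ is not a minimizer.

Finally, $w\ge\frac12\min\{1,\sqrt{pm/N}\}$, so $Nw^2\ge\frac14\min\{N,pm\}$. For large $n_0$, the event has probability at least $1/2$, and $pm\ge cVT$. ∎

## C Proof of Proposition 4.1

Given a set $E\subset\mathbb R^t$, call another set *mixed* if it meets both $E$ and its complement.

**Lemma C.1.** *Suppose that $E$ and its complement each meet every axis-parallel affine subspace in at most $B$ components. A regular grid of $G^t$ closed cubes then contains at most $4B\,4^t(G+1)^{t-1}$ mixed cubes.*

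*Proof.* In each mixed cube, choose a mixed face of minimal dimension $k\ge1$, possibly the cube itself.

Suppose $k=1$. On a grid line, the trace of $E$ has at most $2B$ boundary points, so the line contains at most $4B$ mixed edges.

Suppose $k\ge2$. No facet of the chosen face is mixed, and the facets are linked by nonempty intersections. The relative boundary of the face therefore lies entirely in $E$ or entirely in its complement. The other set, intersected with the affine hull of the face, has a component inside the relative interior of the face. Thus each $k$-dimensional grid subspace contains at most $2B$ chosen $k$-faces.

There are at most $2^t(G+1)^{t-1}$ grid subspaces of positive dimension, and a face belongs to at most $2^t$ cubes. ∎

*Proof of Proposition 4.1.* We verify the hypothesis of Lemma A.2 with $D'$ in place of $D$. Fix $n$ and $q\ge2+n/D'$. Put
$$
A=\lceil q\bar H/\sigma+qT\rceil,\qquad K=\lceil8dBqT(60A)^T\rceil .
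$$
Starting from $\rho_{T+1}=1$, define, for $t=T+1,\dots,1$,
$$
\delta_t=\rho_t/K,\qquad 1/\rho_{t-1}=\big\lceil(A/\delta_t)^{1/\beta}\big\rceil .
$$
Then $\rho_{t-1}\le\delta_t\le\rho_t$ and $\log(1/\rho_{t-1})\le\beta^{-1}\{\log(1/\rho_t)+3\log K\}$. Consequently $\log(1/\rho_0)\le3S\log K$.

**The partition.** Condition on all paths and seeds. Call a scenario good if $H\le q\bar H$. The expected number of other scenarios is at most $n/q\le D'$.

Fix $x_\circ\in\mathcal X$. In each good scenario, use the coordinates $v_s=(y_s-f(x_\circ))/\sigma$. For $1\le t\le T$, tile $[-2A,2A]^t$ by cubes of side $\delta_t$. Take both kinds of cube test for all these cubes, all $j\le2d$ and all $u\in\{\rho_t,2\rho_t,\dots,1\}$. Include the corresponding ordinary tests for $t=0$.

There are at most $4dn(T+1)(4A/\rho_0)^T/\rho_0$ tests. The number of classes is thus bounded by some $M$ with
$$
\log M\le V\{\log B+\log(qD'/V)+CTS\log K\}\le CD'\log q .
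$$
The partition does not depend on the noise. Choose a representative $\theta$ of each class.

**The exceptional scenarios.** Call a good scenario *stable for $\theta$* if both of the following hold:

- $\max_s|Z_s|\le qT$, which implies $v_{1:T}\in[-A,A]^T$;
- for each $1\le t\le T$, the vector $v_{1:t}$ of the run at $\theta$ is farther than $\delta_t$ from every grid cube that is mixed for $\theta$ and one of the pairs $(j,u)$.

The first condition fails with probability at most $1/q$. Given the past, each $v_s$ is normal with unit variance, so $v_{1:t}$ has density at most one. By Lemma C.1, the second condition fails at time $t$ with probability at most
$$
\frac{2d}{\rho_t}\cdot4B\,4^t\Big(\frac{5A}{\delta_t}\Big)^{t-1}(3\delta_t)^t\le\frac{8dB(60A)^T}{K}\le\frac1{qT}.
$$
For each representative, good scenarios are thus unstable independently, each with probability at most $2/q$. Let $J$ be the number of scenarios that are not good, plus the largest number of unstable scenarios for any representative. Inequality (2) with $\lambda=1$ gives $\mathbb EJ\le\log M+CD'$.

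**The oscillation.** Take a scenario that is stable for $\theta$, and any $\theta'$ in its class. We show by induction that the outputs of $\phi_t$ in the two runs are within $\rho_t$. The tests give this for $t=0$.

If it holds before time $t$, then
$$
|v_s-v_s'|\le A\rho_{s-1}^\beta\le\delta_s\le\delta_t\qquad(s\le t).
$$
The segment from $v_{1:t}$ to $v'_{1:t}$ is thus covered by finitely many closed grid cubes, none of which is mixed for $\theta$. By connectedness, $\theta$ has the same test outcomes at both ends. On a grid cube containing $v'_{1:t}$, the cube tests force $\theta'$ to have the same constant outcomes as $\theta$. This completes the induction.

The oscillation of $r_i$ on the class is therefore at most $2\rho_T^\beta\le2/K\le1/q$. ∎

## D Proof of Proposition 4.2

We use Sudakov minoration for Bernoulli processes.

**Theorem D.1** (Talagrand, 2021, Chapter 6). *Let $b_1,\dots,b_M\in[-1,1]^N$ have pairwise Euclidean distances at least $a$. For independent uniform signs $s_i$,*
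$$
\mathbb E\max_k\sum_is_ib_{k,i}\ge c\min\{a\sqrt{\log M},\,a^2\},
$$
*where $c>0$ is universal.*

We also need the standard local nondeterminism property of Matérn processes.

**Lemma D.1.** *For $r\le1$, the conditional standard deviation of $f(x)$, given finitely many values at distance at least $r$ from $x$, is at least $cr^\nu$.*

*Proof.* The reproducing kernel Hilbert space $\mathcal H$ on $\mathbb R$ is the Sobolev space of order $\nu+1/2$, with an equivalent norm. Rescaling a smooth bump gives a function $\varphi$ supported in $(x-r,x+r)$ with $\varphi(x)=1$ and $\|\varphi\|_{\mathcal H}\le Cr^{-\nu}$. For any coefficients $a_k$ and the conditioning points $z_k$,
$$
1=\varphi(x)-\sum_ka_k\varphi(z_k)\le\|\varphi\|_{\mathcal H}\operatorname{Var}\Big(f(x)-\sum_ka_kf(z_k)\Big)^{1/2}.
$$
Now take the coefficients of the best linear predictor. ∎

*Proof of Proposition 4.2.*

**The family.** Let $h=1/(2m)$ and $Y=C_1m$, with $C_1$ chosen below. Write $[y]_Y$ for $y$ clipped to $[-Y,Y]$. Starting from $u_1=\theta$, define, for $t\le m$,
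$$
x_t=h(2t-2+u_t),\qquad u_{t+1}=\operatorname{dist}\big(h^{-\nu}[y_t]_Y,\,2\mathbb Z\big)\in[0,1].
$$
The seed consists of a uniform sign $s$ and an independent $\zeta\sim\mathrm{Unif}[0,1]$. Put $g_\theta=\operatorname{sgn}(u_{m+1}-\zeta)$, with $\operatorname{sgn}0=1$. In the last $T-m$ rounds, query $1$ if $sg_\theta=1$, and $0$ otherwise. Let $\hat x_t=x_t$.

For fixed observations, only $x_1=\hat x_1=h\theta$ depends on $\theta$. Hence $n$ cube tests produce at most $n+1$ classes. Every other output coordinate depends on at most one observation, through a function with $O(m^2)$ linear pieces. Assumption 2 therefore holds with $V=1$ and $B\le CT^2$.

**Nearby parameters separate.** First omit the clipping. Take $|\theta-\theta'|\ge\exp(-\nu^{-m})$, and put $\Delta_t=|u_t-u_t'|$. Condition on all the noise, on the function values seen by both runs before time $t$, and on $f(x_t')$. This fixes $x_t$ and $u'_{t+1}$.

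Each conditioning point was chosen from previously revealed values, so the usual Gaussian conditioning formula applies. The query intervals of different rounds are separated by gaps of length $h$. All conditioning points are therefore at distance at least $h\Delta_t$ from $x_t$. By Lemma D.1, $h^{-\nu}y_t$ is conditionally normal with standard deviation at least $c\Delta_t^\nu$.

The sum of a unimodal density over a grid of spacing $2$ is at most its maximum plus $1/2$. Hence $u_{t+1}$ has conditional density at most $C\Delta_t^{-\nu}$, and
$$
\mathbb E\log\frac1{\Delta_{t+1}}\le\mathbb E\int_0^\infty\min\{1,C\Delta_t^{-\nu}e^{-z}\}\,dz\le\nu\,\mathbb E\log\frac1{\Delta_t}+C .
$$
Inductively, this also shows that $\Delta_t>0$ almost surely. Iterating gives $\mathbb E\log(1/\Delta_{m+1})\le1+C/(1-\nu)$. By Jensen's inequality,
$$
\mathbb P(g_\theta\ne g_{\theta'})=\mathbb E\Delta_{m+1}\ge4c_0
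$$
for a constant $c_0>0$ independent of $m$.

By Markov's inequality, choose $C_1$ so that $\sup|f|+\sigma\max_{t\le m}|Z_t|>Y$ has probability at most $c_0$. Outside this event, clipping changes no run. Put $\Gamma=f(1)-f(0)$, and choose $\gamma>0$ with $\mathbb P(|\Gamma|<\gamma)\le c_0$. For the clipped family, the variables $b_\theta=g_\theta\mathbf 1\{|\Gamma|\ge\gamma\}$ then satisfy
$$
\mathbb P(|b_\theta-b_{\theta'}|=2)\ge2c_0\qquad\text{whenever }|\theta-\theta'|\ge\exp(-\nu^{-m}).\tag{8}
$$

**The uniform error.** We can write $R_T(\theta)=A_\theta-\frac{T-m}2sg_\theta\Gamma$, where $A_\theta$ and $g_\theta$ do not involve $s$. Reversing all $N$ seed signs preserves the law of $\mathcal E_N$. The triangle inequality, followed by the contraction principle for Bernoulli sums, gives
$$
\mathbb E\,\mathcal E_N\ge\frac{T-m}{2N}\,\mathbb E\sup_\theta\Big|\sum_is_ig^{(i)}_\theta\Gamma_i\Big|\ge\frac{\gamma(T-m)}{2N}\,\mathbb E\sup_\theta\Big|\sum_is_ib_\theta^{(i)}\Big|.\tag{9}
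$$

Let $N\ge2/c_0^2$ and $\lambda=\min\{\nu^{-m},c_0^2N/2\}\ge1$. Take $M=\lfloor e^\lambda\rfloor$ equally spaced parameters from $0$ to $1$. Then $\log M\ge\lambda/2$, and (8) applies to every pair.

By Hoeffding's inequality, a given pair of vectors $(b^{(i)}_\theta)_{i\le N}$ differs in fewer than $c_0N$ coordinates with probability at most $e^{-2c_0^2N}$. There are at most $e^{c_0^2N}/2$ pairs. With probability at least $1/2$, all pairwise Euclidean distances are therefore at least $2\sqrt{c_0N}$.

These vectors are independent of the signs $s_i$. Theorem D.1 bounds the last expectation in (9) from below by $c\sqrt{N\lambda}$, which proves the claim. ∎

## E Proof of Corollary 4.1

Fix $\lambda\in(0,1]$. Since $\mathbb E\,\widehat{\mathrm{BR}}_T(\hat\theta_N)\le\mathrm{BR}_T^\star+\eta$,
$$
\mathbb E\,\mathrm{BR}_T(\hat\theta_N)-(1+\lambda)(\mathrm{BR}_T^\star+\eta)\le\mathbb E\sup_\theta\big\{\mathrm{BR}_T(\theta)-(1+\lambda)\widehat{\mathrm{BR}}_T(\theta)\big\}.
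$$
Introduce an independent copy $R'$ of each simulated regret $R$, and use the identity
$$
R'-(1+\lambda)R=(1+\lambda/2)(R'-R)-(\lambda/2)(R'+R).
$$
Exchanging the two copies at random bounds the expected supremum by $N^{-1}\mathbb E\sup_\theta X_\theta$, where
$$
X_\theta=\sum_i\{(2+\lambda)s_i-\lambda\}R_T^{(i)}(\theta)
$$
and the $s_i$ are independent uniform signs.

Condition on the scenarios, and put $H^*=\max_iH_i$. If $H^*=0$, then $X_\theta=0$. Otherwise let $u=2\lambda/(9TH^*)$. For each $\theta$,
$$
\mathbb E_se^{uX_\theta}\le\exp\sum_i\Big\{\tfrac92u^2R_T^{(i)}(\theta)^2-u\lambda R_T^{(i)}(\theta)\Big\}\le1 .
$$
Use the partition of Appendix A with $n=N$ and $q=2+N$. The expected maximum of $X_\theta$ over class representatives is at most $u^{-1}\log M$. Replacing a parameter by its representative changes $X_\theta$ by at most $4TH^*(J+N/q)$. Thus
$$
\mathbb E\sup_\theta X_\theta\le\frac{CT}{\lambda}\,\mathbb E\big[H^*(\log M+J+1)\big].
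$$

For this $q$ we have $\mathbb EJ_0^2\le2$. By (5), (6), Cauchy–Schwarz and Lemma A.1, the right side is at most $CN\Lambda/\lambda$. For finite $\Theta$, the same conclusion follows with $M=|\Theta|$ and $J=0$.

The expected excess regret is therefore at most $\lambda\,\mathrm{BR}_T^\star+C\Lambda/\lambda+2\eta$. Optimizing over $\lambda\in(0,1]$ completes the proof. ∎
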